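# Macro-coverage guarantees with one example per class

Claude

*Autonomous unpublished manuscript*

## Abstract

Label-weighted conformal prediction guarantees macro-coverage when the score is trained on one set of examples and calibrated on another. A class with a single labeled example cannot contribute to both. We ask whether small prediction sets with a distribution-free guarantee are possible when every class is of this kind. They are, and they work by elimination: a label is discarded because the test point matches some other class. We give a procedure with macro-coverage exactly $1-\alpha$ that needs no separate training set. Our main result determines the smallest expected set size of any valid procedure, given one example from each of $K$ randomly drawn classes. This size lies between $K\beta_K(\alpha)$ and $K\beta_K(\alpha-\varepsilon)+c_\varepsilon$, where $\beta_K$ is the optimal error curve for testing whether a point comes from a new class, and $c_\varepsilon$ depends only on $\varepsilon$. For arbitrary class counts and large $K$, the same procedure returns at most one label with high probability whenever the Bayes classifier trained on all the examples has small error. In a high-dimensional Gaussian model, it resolves exponentially more classes than any split method.

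## 1 Introduction

In long-tailed classification, such as species identification, a prediction set can have high marginal coverage while missing most rare classes. Macro-coverage (Ding et al., 2026) counts all $K=|\mathcal Y|$ classes equally. Bhattacharyya, Ding and Barber (2026) showed that label-weighted conformal prediction achieves

$$
\operatorname{MacroCov}(\mathcal C\mid\mathcal H):=\frac1K\sum_{y\in\mathcal Y}\mathbb P\big(y\in\mathcal C(X)\mid Y=y,\mathcal H\big)\ \ge\ 1-\alpha, \tag{1}
$$

where $\mathcal H$ records the labels of the calibration data. One calibration example per class is enough for their method, but the score must be trained on other data.

Suppose that a class has only one example in total. If this example is used for calibration, the score knows nothing about the class. If it is used for training, the class has no calibration data, and the method returns all of $\mathcal Y$ once more than a fraction $\alpha$ of the classes are treated this way. This raises a question:

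> How small can prediction sets satisfying (1) be when each class has one example, which must serve for both training and calibration?

One might expect that nothing useful is possible. The data contain no two examples of the same class, so they give no evidence that a test point will resemble the example of its own class. They do, however, show how often a point resembles the example of a *different* class. Suppose we discard a label $y$ only when the test point closely matches a class other than $y$. We then lose the true label only through a false match, and the rate of false matches can be calibrated.

**Our contribution.** We turn this observation into a procedure with exact macro-coverage (Theorem 1). We prove that with one example per class it is optimal among all valid procedures, up to an additive constant in the set size and a small change in $\alpha$ (Theorem 2). The constant does not depend on the number of classes, the feature space, or the distribution from which the classes are drawn. The optimum is set by the difficulty of detecting a *new* class, even though the test label is always one of the $K$ known classes. For arbitrary counts, we show that the procedure removes all wrong labels whenever the full-data Bayes classifier is accurate (Theorem 3). We then derive sharp thresholds for the number of classes that can be resolved (Corollary 1).

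### 1.1 Related work

Our starting point is Bhattacharyya, Ding and Barber (2026), which builds on the group-weighted method of Bhattacharyya and Barber (2024). Both papers fix the score in advance, and both replace a calibration point by a fresh point from its group as a step in the proof. We make that replacement part of the algorithm. Theorem 1 then follows from a weighted rank argument of the kind in Harrison (2012). A related random swap appears in Barber et al. (2023). The main new content of this paper is the analysis of set size.

Full conformal prediction (Vovk et al., 2005) also avoids splitting. Its usual form guarantees only marginal coverage. Its classwise form, given one example per class, retains every label with probability at least $1-2\alpha$, even with randomization. Fisch et al. (2021) obtain few-shot guarantees from auxiliary tasks that are exchangeable with the target task. Octadion et al. (2026) predict thresholds for classes with no calibration data, and evaluate their coverage empirically. In empirical Bayes estimation, Ignatiadis et al. (2023) study the cost of holding out one of two or more replicates. To our knowledge, no earlier work determines the attainable set size under (1) with one example per class.

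Several ideas come from elsewhere. We follow Hoff (2023) in requiring validity for all distributions while measuring size under a prior. Treating each enrolled class as an impostor for the others is a known way to set thresholds in open-set face recognition (Li and Wechsler, 2005). Our lower bound is a reduction to binary testing, in the style of Polyanskiy et al. (2010). The mutual information threshold in Corollary 1 is the identification capacity of Willems et al. (2003); what we add is that it can be reached with a distribution-free guarantee. The proof of that corollary uses standard arguments of Chernoff (1952) and Han and Verdú (1993).

## 2 Method

We first give a procedure that is valid for any way of scoring the data, and then choose scores that make its sets small.

*Setting.* Fix $\alpha\in(0,1)$. The data $\mathcal D=((X_i,Y_i))_{i\le n}$ and the test point $(X,Y)$ are i.i.d. As in Bhattacharyya, Ding and Barber (2026), a function $g$ assigns labels to groups, $\mathcal H=\sigma(g(Y_1),\dots,g(Y_n))$, and $w$ is an $\mathcal H$-measurable probability vector on the groups. Generalized macro-coverage is

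$$
\operatorname{MacroCov}_{g,w}(\mathcal C\mid\mathcal H)=\sum_k w(k)\,\mathbb P\big(Y\in\mathcal C(X)\mid g(Y)=k,\mathcal H\big).
$$

Let $\mathcal I_k=\{i:g(Y_i)=k\}$ and $N_k=|\mathcal I_k|$. We assume $N_k\ge1$ and $w(k)>0$ for every $k$.

### 2.1 Replace-one conformal prediction

Choose $\mathcal H$-measurable point weights $v_i\ge0$ with $\sum_{i\in\mathcal I_k}v_i=w(k)$. A *scoring algorithm* is any measurable map from a dataset $\mathcal D$ to scores $(S_1,\dots,S_n)$. It may train on all of $\mathcal D$ and need not be symmetric. With an independent $U\sim\mathrm{Unif}[0,1]$, define

$$
p_i(\mathcal D)=\sum_j v_j\mathbf 1\{S_j>S_i\}+U\sum_j v_j\mathbf 1\{S_j=S_i\}.
$$

> **Algorithm 1: Replace-one conformal prediction**
>
> **Input:** data $\mathcal D$, scoring algorithm, weights $v$, level $\alpha$, test features $x$.
>
> 1. Draw $U$. For each group $k$, draw $I_k\in\mathcal I_k$ with probabilities $v_i/w(k)$.
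> 2. For each label $y$, form $\mathcal D^{x,y}$ by replacing entry $I_{g(y)}$ of $\mathcal D$ with $(x,y)$.
> 3. Return $\mathcal C(x)=\{y:\ p_{I_{g(y)}}(\mathcal D^{x,y})>\alpha\}$.

**Theorem 1.** *For every distribution and every scoring algorithm, Algorithm 1 satisfies*

$$\operatorname{MacroCov}_{g,w}(\mathcal C\mid\mathcal H)=1-\alpha .$$

The proof is in Appendix A. We also check there that, for a pretrained score and equal weights within groups, $\mathcal C(x)$ is contained in the output of the label-weighted algorithm of Bhattacharyya, Ding and Barber (2026).

An example is removed only while a label of its own group is being tested. It remains available as evidence against all other labels.

From now on, $\mathcal Y=\{1,\dots,K\}$, $g(y)=y$ and $w\equiv1/K$. We condition on the observed labels, so class $k$ supplies a sample $D_k$ of $N_k$ independent draws from its feature distribution $P_k$. We write $X_k$ for the first example of class $k$ and place the whole weight $1/K$ on it. Set sizes are evaluated at a uniformly distributed test label $Y$. A procedure, possibly randomized, is *valid* if it satisfies (1) for every choice of $P_1,\dots,P_K$.

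### 2.2 Prediction by elimination

The simplest version needs only a distance on features, for instance from a generic embedding. Let $N_k\equiv1$ and take

$$S_i=-\min_{l\ne i}\operatorname{dist}(X_i,X_l).$$

A point has a high score when it is close to another class. When a wrong label is tested, the modified dataset contains two points of the true class under different labels, and this pair stands out.

**Proposition 1.** *Fix any $P_1,\dots,P_K$ and suppose $\alpha K\ge4$. For $r\ge0$, let*

$$m(r)=\mathbb P\big(\operatorname{dist}(X,X_Y)>r\big),\qquad f(r)=\mathbb P\Big(\min_{l\ne Y}\operatorname{dist}(X,X_l)\le r\Big).$$

*With the scores above, Algorithm 1 satisfies*

$$\mathbb P\big(\mathcal C(X)\not\subseteq\{Y\}\big)\le\inf_r\big\{m(r)+(1+2/\alpha)f(r)\big\}.$$

The proof is in Appendix A. The procedure does not need to know a good radius $r$, and it remains valid if none exists.

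### 2.3 The smallest valid sets with one example per class

To compare all valid procedures, we draw $P_1,\dots,P_K$ independently from a prior $\Pi$ on distributions over a standard Borel space. This expresses that a class is known only through its examples. A procedure may be designed with full knowledge of $\Pi$, but it must be valid whether or not $\Pi$ is correct.

Let $\mu=\int P\,\Pi(dP)$. We assume that the joint law of $D_k$ and a new example $x$ of class $k$ has a density $L(D_k,x)$ with respect to the product of their marginal laws. We use a version with $\int L(D,x)\,\mu(dx)=1$ for every $D$. The *elimination score* of $X_i$ is

$$
Z_i=\frac1{K-1}\sum_{l\ne i}L(D_l,X_i). \tag{2}
$$

When $N_k\equiv1$, the Bayes classifier trained without $X_i$ assigns $X_i$ to class $i$ with probability $1/(1+(K-1)Z_i)$. In that case (2) is equivalent to a leave-one-out softmax score.

Now consider testing whether $X$ comes from a new class:

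- $H_0$: $X\sim\mu$, independently of the data.
- $H_1$: $X\sim P_Y$, with $Y$ uniform on the $K$ observed classes.

Let $\beta_K(a)$ be the smallest type II error of a randomized test of level $a$. We write $\mathbb P_0,\mathbb E_0$ under $H_0$ and $\mathbb P,\mathbb E$ under $H_1$.

**Theorem 2.** *Let $N_k\equiv1$ and $K\ge2$.*

*(a) Every valid procedure satisfies*

$$\mathbb E|\mathcal C(X)|\ \ge\ K\beta_K(\alpha).$$

*(b) There is a universal constant $c$ such that Algorithm 1 with score (2) satisfies, for every $0<\varepsilon\le\alpha$,*

$$\mathbb E|\mathcal C(X)|\ \le\ K\beta_K(\alpha-\varepsilon)+\frac{c\,\log^2(e/\varepsilon)}{\varepsilon^2}.$$

The proof is in Appendix B. Part (a) holds because the data cannot rule out that all classes have the same distribution $\mu$. Part (b) is harder, since the $K$ scores are dependent and $L$ may have no moments beyond the first.

The additive term does not grow with $K$, and $\Pi$ may vary with $K$. The theorem therefore covers all regimes, from sets of bounded size to sets of size proportional to $K$. Some additive term is necessary, because the true label alone contributes $1-\alpha$ even when $\beta_K(\alpha-\varepsilon)=0$.

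We will use the following bound on $\beta_K$. The likelihood ratio of $H_1$ to $H_0$ is $\bar Z=K^{-1}\sum_l L(D_l,X)$. Any test with rejection probability $\phi$ satisfies $\min(\bar Z,\tau)\le\bar Z(1-\phi)+\tau\phi$. Hence

$$
\mathbb E_0\min(\bar Z,\tau)\le\beta_K(a)+a\tau\qquad\text{for all }\tau\ge0,\ a\in[0,1]. \tag{3}
$$

### 2.4 Arbitrary class counts

Now let the counts $N_k\ge1$ be arbitrary, so that singleton classes may be mixed with abundant ones. Let $\eta$ be the error probability of the Bayes classifier $\arg\max_k L(D_k,X)$, which uses every example.

**Theorem 3.** *Suppose $\alpha K\ge12+4\log K$. Algorithm 1 with score (2) satisfies, for every $t\ge1$,*

$$
\mathbb P\big(\mathcal C(X)\not\subseteq\{Y\}\big)\le\mathbb P\big(L(D_Y,X)\le tK\big)+\frac4{\alpha t}+\frac1K. \tag{4}
$$

*Moreover,*

$$
\mathbb P\big(\mathcal C(X)\not\subseteq\{Y\}\big)\le7(\eta/\alpha)^{1/3}+2/\sqrt K. \tag{5}
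$$

The proof is in Appendix C. If $K\to\infty$ and $\eta\to0$, then in the limit the set is $\{Y\}$ with probability $1-\alpha$ and is empty otherwise. An empty set can be replaced by the classifier's top label without affecting validity.

## 3 Examples

### 3.1 Features with independent coordinates

Suppose each $P_k$ is a product of $d$ coordinate distributions, drawn independently from a fixed prior. Let $N_k\equiv N$ and $K=\lceil e^{Rd}\rceil$, with $N$ and $R>0$ fixed and $d\to\infty$.

Write $\ell_N$ for the one-coordinate version of $L$. For each $N\ge1$, assume that $\ell_N$ is positive and not almost surely constant, and that $\log\ell_N$ is integrable under both the joint law and the product law. Define

$$
\mathsf I_N=\mathbb E_{\rm joint}\log\ell_N,\qquad \mathsf I_0=0,\qquad 
\kappa=-\min_{0\le u\le1}\int\log\Big(\int\ell_1(x',x)^u\,\mu_0(dx')\Big)\mu_0(dx),
$$

where $\mu_0$ is the marginal law of one coordinate. Here $\mathsf I_N$ is the mutual information per coordinate between $N$ examples and a new one, and $\kappa$ is a conditional Chernoff information. We have $0<\kappa<\mathsf I_1$.

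A *split method* returns $\{y:s(x,y)\le\hat q\}$, where $s$ is trained on at most the first $N-1$ examples of each class. The threshold $\hat q$ may depend on all the data.

**Corollary 1.**

*(a) If $R<\mathsf I_N$, Algorithm 1 with score (2) has $\mathcal C(X)\subseteq\{Y\}$ with probability tending to one.*

*(b) For every $\gamma>0$, every valid procedure has $|\mathcal C(X)|>e^{d(R-\mathsf I_N-\gamma)}$ with probability at least $1-\alpha-o(1)$. For valid split methods, this holds with $\mathsf I_{N-1}$ in place of $\mathsf I_N$.*

*(c) Let $N=1$. If $R<\kappa$, Algorithm 1 with score (2) has bounded expected size. If $R>\kappa$, every valid procedure has expected size at least $e^{d(R-\kappa-o(1))}$. If $R>\mathsf I_1$, every valid procedure has expected size at least $(1-\alpha-o(1))K$.*

The proof is in Appendix D. With one example per class there are thus three phases.

| Number of classes | Best attainable behavior |
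|---|---|
| $R<\kappa$ | At most one label with high probability, and bounded expected size |
| $\kappa<R<\mathsf I_1$ | At most one label with high probability, but exponentially large expected size |
| $R>\mathsf I_1$ | Asymptotically the same expected size as discarding labels at random |

For a concrete case, take class means from $\mathcal N(0,\rho I_d)$ and noise from $\mathcal N(0,(1-\rho)I_d)$, with $0<\rho<1$. Then

$$\mathsf I_N=\frac12\log\frac{1+(N-1)\rho}{(1-\rho)(1+N\rho)}.$$

Let $\rho=1/2$. To exponential order, Algorithm 1 resolves $(4/3)^{d/2}$ classes from one example each, while a split method ranks the true label no better than chance. From two examples each, Algorithm 1 resolves $(3/2)^{d/2}$ classes, while a split method resolves at most $(4/3)^{d/2}$.

### 3.2 Short Bayes lists are not enough

Theorem 3 assumes that the Bayes classifier is accurate. It would not suffice to assume that it produces a short accurate list.

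Let each $P_k$ be a point mass at a uniformly random element of $\{1,\dots,K\}$, and let $N_k\equiv1$. Under this prior, the list $\{k:X_k=X\}$ always contains $Y$ and has expected size below two. Under $H_0$, however, $\bar Z\sim\mathrm{Binomial}(K,1/K)$. By Theorem 2(a) and (3) with $\tau=1$, every valid procedure has

$$\mathbb E|\mathcal C(X)|\ge(1-e^{-1}-\alpha)K .$$

## 4 Discussion

A single example can both represent its class and calibrate a macro-coverage guarantee. It cannot certify that a class resembles itself, so the guarantee has to come from evidence that the test point belongs elsewhere. Theorem 2 shows that the strength of this evidence determines the attainable set size, and that replace-one conformal prediction uses essentially all of it.

*Limitations and future work.* Theorem 1 and Proposition 1 need no model. Theorems 2 and 3 use the true likelihood ratio and uniform class weights. An estimate of $L$ from independent data preserves exact coverage, but we have not bounded its effect on size. The constant $c$ is large and has not been optimized, and we report no experiments. With two or more examples per class, within-class evidence is also available. For that case we have identified the threshold for singleton sets in product models, but not the smallest expected size in finite samples.

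## References

- Barber, R. F., Candès, E. J., Ramdas, A. and Tibshirani, R. J. (2023). Conformal prediction beyond exchangeability. *Annals of Statistics* 51.
- Bhattacharyya, A. and Barber, R. F. (2024). Group-weighted conformal prediction. arXiv:2401.17452.
- Bhattacharyya, A., Ding, T. and Barber, R. F. (2026). Conformal prediction with macro-coverage guarantees. arXiv:2606.28598.
- Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.
- Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics* 23.
- Ding, T., Fermanian, J.-B. and Salmon, J. (2026). Conformal prediction for long-tailed classification. *ICLR.*
- Fisch, A., Schuster, T., Jaakkola, T. and Barzilay, R. (2021). Few-shot conformal prediction with auxiliary tasks. *ICML.*
- Han, T. S. and Verdú, S. (1993). Approximation theory of output statistics. *IEEE Transactions on Information Theory* 39.
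- Harrison, M. T. (2012). Conservative hypothesis tests and confidence intervals using importance sampling. *Biometrika* 99.
- Hoff, P. (2023). Bayes-optimal prediction with frequentist coverage control. *Bernoulli* 29.
- Ignatiadis, N., Saha, S., Sun, D. L. and Muralidharan, O. (2023). Empirical Bayes mean estimation with nonparametric errors via order statistic regression on replicated data. *Journal of the American Statistical Association* 118.
- Li, F. and Wechsler, H. (2005). Open set face recognition using transduction. *IEEE Transactions on Pattern Analysis and Machine Intelligence* 27.
- Maurer, A. (2006). Concentration inequalities for functions of independent variables. *Random Structures & Algorithms* 29.
- Octadion, O., Yudistira, N. and Nakashima, Y. (2026). Predicted class correction: conformal thresholds for classes with no calibration data. arXiv:2610.25349.
- Polyanskiy, Y., Poor, H. V. and Verdú, S. (2010). Channel coding rate in the finite blocklength regime. *IEEE Transactions on Information Theory* 56.
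- Vovk, V., Gammerman, A. and Shafer, G. (2005). *Algorithmic Learning in a Random World.* Springer.
- Willems, F., Kalker, T., Goseling, J. and Linnartz, J.-P. (2003). On the capacity of a biometrical identification system. *IEEE International Symposium on Information Theory.*

## A Proofs of Theorem 1 and Proposition 1

**Proof of Theorem 1.** Condition on $\mathcal H$ and on $g(Y)=k$. The data points and the test point are independent, and the test point has the same law as each point indexed by $\mathcal I_k$. Given also $I_k=i$, the dataset $\mathcal D^{X,Y}$ therefore has the same law as $\mathcal D$. Thus

$$\operatorname{MacroCov}_{g,w}(\mathcal C\mid\mathcal H)=\sum_k\sum_{i\in\mathcal I_k}v_i\,\mathbb P\big(p_i(\mathcal D)>\alpha\mid\mathcal H\big).$$

Fix $\mathcal D$ and list its distinct scores in decreasing order. Partition $[0,1]$ into consecutive intervals whose lengths are the total weights of these scores. Each $p_i$ is uniform on the interval belonging to $S_i$. Hence $\sum_i v_i\mathbb P(p_i>\alpha\mid\mathcal D)=1-\alpha$, which proves the theorem. ∎

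*Comparison with the label-weighted set.* Let $S_i=s(X_i,Y_i)$ for a fixed $s$, let $v_i=w(k)/N_k$ on $\mathcal I_k$, and put $\Delta=\max_i v_i$. If $\Delta>\alpha$, the label-weighted algorithm returns $\mathcal Y$. Otherwise, let $y\in\mathcal C(x)$. Undoing the replacement moves weight at most $\Delta$, so the original scores that are at least $s(x,y)$ have weight greater than $\alpha-\Delta$. Therefore $s(x,y)$ is at most the weighted $(1-\alpha+\Delta)$ quantile of the original scores. This is the inclusion rule of that algorithm.

**Proof of Proposition 1.** Let $A=\#\{i:S_i\ge-r\}$ in the original data. The example $X_i$ and a test point of class $i$ have the same joint law with $(X_l)_{l\ne i}$, so $\mathbb EA=Kf(r)$. By Markov's inequality, outside an event of probability $m(r)+f(r)+2f(r)/\alpha$, we have $A\le\alpha K/2$ and the set of examples within distance $r$ of $X$ is exactly $\{X_Y\}$.

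In that case, take any $y\ne Y$. In $\mathcal D^{X,y}$, the score at index $y$ is at least $-r$. An index $i\notin\{y,Y\}$ can have score at least $-r$ only if it is counted by $A$. Hence $p_y\le(A+2)/K\le\alpha$, and $y$ is excluded. ∎

## B Proof of Theorem 2

Under $\mathbb P_0$, the points $X_1,\dots,X_K,X$ are i.i.d. from $\mu$.

**Part (a).** Apply validity with $P_1=\dots=P_K=\mu$. For every value of $Y$, the data and $X$ then have law $\mathbb P_0$, so $\mathbb E_0|\mathcal C(X)|\ge(1-\alpha)K$. The test that rejects $H_0$ with probability $1-|\mathcal C(X)|/K$ thus has level $\alpha$. Its type II error is $\mathbb E|\mathcal C(X)|/K$, which must be at least $\beta_K(\alpha)$.

**Part (b).** We use the following inequality (Maurer, 2006; see Boucheron et al., 2013, Theorem 6.19). Let $G\ge0$ be a function of independent variables. Suppose that $G_l\le G$ does not depend on the $l$th variable, and that $\sum_l(G-G_l)^2\le aG$ for a constant $a$. Then, for $t>0$,

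$$
\mathbb P(G\ge\mathbb EG+t)\le\exp\Big(-\frac{t^2}{2a\,\mathbb EG+at}\Big). \tag{6}
$$

The claim is trivial if $K\le c\,\varepsilon^{-2}\log^2(e/\varepsilon)$. Taking $c$ large enough, we may therefore assume that $K\ge3$ and

$$\varepsilon^2K\ge5000\log^2K. \tag{7}$$

In particular, $\alpha K\ge3$. Put $b=\beta_K(\alpha-\varepsilon)$ and

$$F(\tau)=\sum_{i=1}^K\min(Z_i,\tau).$$

*Step 1: An identity for the size.* Let $\pi_i$ be the probability over $U$ that $p_i(\mathcal D)>\alpha$, and let $T=\sum_i\pi_iZ_i$.

Given $Y=l\ne y$, the features in $\mathcal D^{X,y}$ have density $L(x_l,x_y)$ with respect to $\mu^{\otimes K}$. Given only $Y\ne y$, their density is therefore $Z_y$. Summing over the wrong labels and using Theorem 1 for the true label, we obtain

$$
\mathbb E|\mathcal C(X)|=1-\alpha+\frac{K-1}K\,\mathbb E_0T. \tag{8}
$$

By the interval description in Appendix A, $\sum_i(1-\pi_i)=\alpha K$. There is also a value $\hat\tau\ge0$ such that $\pi_i=1$ when $Z_i<\hat\tau$ and $\pi_i=0$ when $Z_i>\hat\tau$. Thus $\min(Z_i,\hat\tau)=\pi_iZ_i+(1-\pi_i)\hat\tau$, and

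$$
T=F(\hat\tau)-\alpha K\hat\tau\le K\hat\tau,\qquad \#\{i:Z_i\ge\hat\tau\}\ge\alpha K. \tag{9}
$$

*Step 2: The mean of $F$.* The ratio $\bar Z$ is the average of its $K$ leave-one-out versions, each of which is distributed as $Z_1$ under $\mathbb P_0$. Concavity gives $\mathbb E_0\min(Z_1,\tau)\le\mathbb E_0\min(\bar Z,\tau)$. Using (3) and $\mathbb E_0Z_1=1$,

$$
\mathbb E_0F(\tau)\le Kb+(\alpha-\varepsilon)K\tau,\qquad \mathbb E_0F(\tau)\le K\min(1,\tau). \tag{10}
$$

*Step 3: Concentration of $F$.* One example can affect all $K$ scores, so we first cap its total influence. Fix $\tau>0$ and define

$$a_{il}=\frac{L(X_l,X_i)}{K-1}\ \ (i\ne l),\qquad A_l=\sum_{i\ne l}\min(a_{il},\tau),\qquad B=2+10\tau\log K.$$

Given $X_l$, the terms of $A_l$ are independent, lie in $[0,\tau]$, and have total mean at most one. Since $e^z\le1+2z$ on $[0,1]$, we get $\mathbb E_0e^{A_l/\tau}\le e^{2/\tau}$. Hence

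$$\mathbb P_0\Big(\max_lA_l>B\Big)\le K^{-9}.$$

Let $G$ be the maximum of $\sum_{i\ne l}u_{il}$ subject to

$$0\le u_{il}\le a_{il},\qquad \sum_lu_{il}\le\tau\ \text{ for all }i,\qquad \sum_iu_{il}\le B\ \text{ for all }l.$$

Without the column constraints, the maximum is $F(\tau)$. These constraints are redundant when $\max_lA_l\le B$. So $G\le F(\tau)$ always, with equality on that event.

Let $G_l$ be the same maximum with row $l$ and column $l$ set to zero. It does not depend on $X_l$. Let $r_l$ and $c_l$ be the row and column sums of a maximizer for $G$. Deleting that row and column shows

$$0\le G-G_l\le r_l+c_l\le\tau+B .$$

Since $\sum_l(r_l+c_l)=2G$, it follows that $\sum_l(G-G_l)^2\le2(\tau+B)G$.

Apply (6) with $t=\varepsilon K\tau/2$. As $\mathbb E_0G\le K\tau$, the exponent has magnitude at least

$$\frac{\varepsilon^2K\tau}{24(2+11\tau\log K)}\ \ge\ \min\Big(\frac{\varepsilon^2K\tau}{96},\ \frac{\varepsilon^2K}{528\log K}\Big).$$

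By (7), the second term of the minimum is at least $9\log K$. For integers $j\ge1$, define

$$\mathcal B_j=\{F(j/K)\ge\mathbb E_0F(j/K)+\varepsilon j/2\}.$$

Using $\mathbb E_0G\le\mathbb E_0F(\tau)$ at $\tau=j/K$, we conclude that

$$
\mathbb P_0(\mathcal B_j)\le2K^{-9}+e^{-\varepsilon^2j/96}. \tag{11}
$$

*Step 4: A second moment bound.* Two examples of one class are exchangeable, so $L$ is symmetric almost everywhere. Write $L_e=L(X_i,X_l)$ for an unordered pair $e=\{i,l\}$.

By (9), at least three indices have $Z_i\ge\hat\tau$. Each of them belongs to a pair $e$ with $L_e\ge\hat\tau$, so there are at least two distinct such pairs. Hence $\hat\tau^2\le\sum_{e\ne e'}L_eL_{e'}$.

For $e\ne e'$ we have $\mathbb E_0L_eL_{e'}=1$. This follows from independence if the pairs are disjoint, and from conditioning on the shared point otherwise. Thus $\mathbb E_0\hat\tau^2\le K^4$, and

$$\mathbb E_0T^2\le K^6. \tag{12}$$

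*Step 5: Combining the bounds.* Let $J=\lceil2K/\varepsilon\rceil$. By (7), $K\le J\le K^2$.

Suppose that $j-1\le K\hat\tau<j$ for some $j\le J$. Then $T\le j$ by (9). If in addition $\mathcal B_j$ does not occur, (9) and (10) give

$$T\le F(j/K)-\alpha(j-1)\le Kb+(\alpha-\varepsilon/2)j-\alpha(j-1)\le Kb+1 .$$

Suppose instead that $K\hat\tau\ge J$. Then (9) gives $F(J/K)\ge\alpha J\ge K+\varepsilon J/2$, so $\mathcal B_J$ occurs by (10).

With $j_0=768\,\varepsilon^{-2}\log(e/\varepsilon)$, the two cases show that

$$T\le Kb+1+j_0+\sum_{j_0<j\le J}j\,\mathbf 1_{\mathcal B_j}+T\,\mathbf 1_{\mathcal B_J}.$$

By (11) and the inequality $\sum_{j\ge1}je^{-sj}\le s^{-2}$, the sum has expectation at most

$$2J^2K^{-9}+e^{-\varepsilon^2j_0/192}(192/\varepsilon^2)^2\le1+192^2 .$$

By (7) and (11), $\mathbb P_0(\mathcal B_J)\le3K^{-9}$. The Cauchy–Schwarz inequality and (12) then give $\mathbb E_0[T\mathbf 1_{\mathcal B_J}]\le1$.

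Altogether, $\mathbb E_0T\le Kb+j_0+3+192^2$. Substituting into (8) proves (b). ∎

## C Proof of Theorem 3

**Proof of (4).** Let $D_y^X$ be $D_y$ with its first example replaced by $X$. With $Z_i$ computed on the original data, define

$$A=\#\{i:Z_i>t/2\},\qquad A_y=\#\{i\notin\{y,Y\}:L(D_y^X,X_i)>tK/2\}.$$

Since $\mathbb EZ_i=1$, two applications of Markov's inequality give $\mathbb P(A>\alpha K/2)\le4/(\alpha t)$.

Given $(Y,D_y,X)$, the points $X_i$ with $i\notin\{y,Y\}$ are i.i.d. from $\mu$. Each is counted by $A_y$ with probability at most $2/K$. Hence $\mathbb Ee^{A_y}\le e^4$, and

$$\mathbb P\Big(\max_yA_y>4+2\log K\Big)\le1/K.$$

Suppose that neither of these two events occurs and that $L(D_Y,X)>tK$. Take any $y\ne Y$. In $\mathcal D^{X,y}$, the score at index $y$ exceeds $tK/(K-1)$. The score at any other index $i$ is at most

$$Z_i+\frac{L(D_y^X,X_i)}{K-1}.$$

This is at most $tK/(K-1)$ unless $i=Y$ or $i$ is counted by $A$ or $A_y$. Therefore

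$$Kp_y\le2+\alpha K/2+4+2\log K\le\alpha K,$$

and $y$ is excluded. This proves (4).

**Proof of (5).** Write $L_k=L(D_k,X)$. The posterior probability of label $k$ is $q_k=L_k/\sum_lL_l$, so

$$\mathbb E(1-q_Y)=1-\mathbb E\sum_kq_k^2\le1-\big(\mathbb E\max_kq_k\big)^2\le2\eta .$$

Let $h_k(x)=\mathbb P(L_k\le tK\mid Y=k,X=x)$. By the definition of $L$, this is also the mean of $L(D_k,x)\mathbf 1\{L(D_k,x)\le tK\}$ under the marginal law of $D_k$.

Condition on $Y=k$ and $X=x$. The samples $D_l$ are then independent, and those with $l\ne k$ have their marginal laws. The variable

$$W=\sum_{l\ne k}L_l\mathbf 1\{L_l\le tK\}$$

is independent of $L_k$. It has mean $m=\sum_{l\ne k}h_l(x)\le K$ and second moment at most $tKm+m^2$. If $m>0$, the Cauchy–Schwarz inequality gives

$$\mathbb E\frac W{tK+W}\ge\frac{m^2}{\mathbb E[W(tK+W)]}\ge\frac m{3tK},$$

and the final bound is trivial if $m=0$. Also,

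$$1-q_k\ge\mathbf 1\{L_k\le tK\}\frac W{tK+W}.$$

Now average over $Y$ and $X$, which are independent because $X\sim\mu$ for every label. With $\bar h=K^{-1}\sum_kh_k$,

$$2\eta\ge\frac1{3tK^2}\,\mathbb E\sum_{k\ne l}h_k(X)h_l(X)\ge\frac{(\mathbb E\bar h(X))^2-1/K}{3t}.$$

Hence $\mathbb P(L_Y\le tK)=\mathbb E\bar h(X)\le\sqrt{6t\eta}+K^{-1/2}$. Insert this into (4) and take $t=(\alpha^2\eta)^{-1/3}$, or let $t\to\infty$ if $\eta=0$. Since $\sqrt6+4<7$, this proves (5). ∎

## D Proof of Corollary 1

By the law of large numbers, $d^{-1}\log L(D_Y,X)\to\mathsf I_N$ in probability.

**Part (a).** Apply (4) with $t=e^{d(\mathsf I_N-R)/2}$.

**Part (b).** Let $\Lambda$ be any list of at most $M$ labels, computed from $X$, the data and independent randomness. Changing measure to $\mathbb P_0$ gives, for every $\lambda>0$,

$$\mathbb P(Y\in\Lambda)\le\mathbb P\big(L(D_Y,X)>\lambda\big)+\lambda M/K .$$

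For $M=e^{d(R-\mathsf I_N-\gamma)}$ and $\lambda=e^{d(\mathsf I_N+\gamma/2)}$, the right side tends to zero. Take $\Lambda=\mathcal C(X)$ if $|\mathcal C(X)|\le M$, and $\Lambda=\emptyset$ otherwise. Validity gives $\mathbb P(Y\in\mathcal C(X))\ge1-\alpha$, and the first claim follows.

For a split method, take

$$\Lambda=\big\{y:\ \#\{y':s(X,y')\le s(X,y)\}\le M\big\}.$$

This list has at most $M$ labels and contains $\mathcal C(X)$ whenever $|\mathcal C(X)|\le M$. It uses only $N-1$ examples per class. The same argument therefore applies with $\mathsf I_{N-1}$, where the likelihood ratio is one if $N=1$.

**Part (c).** Define

$$\psi_x(u)=\log\int\ell_1(x',x)^u\mu_0(dx'),\qquad \psi(u)=\int\psi_x(u)\,\mu_0(dx).$$

Let $Q_u$ be the law under which $x\sim\mu_0$ and $x'$ has conditional density $\ell_1(x',x)^ue^{-\psi_x(u)}$ with respect to $\mu_0$. The laws $Q_0$ and $Q_1$ are the product law and the joint law. Given $x$, the law of $\log\ell_1$ under $Q_u$ increases stochastically with $u$.

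Our integrability assumption therefore makes $\log\ell_1$ integrable under every $Q_u$. It also justifies differentiation under the integral, giving $\psi'(u)=\mathbb E_{Q_u}\log\ell_1$. The function $\psi$ is convex and continuous, vanishes at $0$ and $1$, and is negative in between by Jensen's inequality. Fix a minimizer $u\in(0,1)$. Then $\psi(u)=-\kappa$ and $\psi'(u)=0$, and convexity gives $0<\kappa\le(1-u)\mathsf I_1<\mathsf I_1$.

Let $\Psi(X)$ be the sum of $\psi_x(u)$ over the coordinates $x$ of $X$. Then $\Psi(X)/d\to-\kappa$ in probability. Below, $L$ denotes $L(X_1,X)$.

*Case $R<\kappa$.* Fix $\kappa'\in(R,\kappa)$. Reject $H_0$ if $\Psi(X)>-d\kappa'$ or $\max_lL(X_l,X)>1$. When $\Psi(X)\le-d\kappa'$,

$$\mathbb P_0(L>1\mid X)+\mathbb E_0[L\mathbf 1\{L\le1\}\mid X]\le\mathbb E_0[L^u\mid X]\le e^{-d\kappa'}.$$

The level of this test is thus at most $o(1)+Ke^{-d\kappa'}=o(1)$, and its type II error is at most $e^{-d\kappa'}=o(1/K)$. Theorem 2(b) with $\varepsilon=\alpha/2$ shows that the expected size is bounded.

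*Case $R>\kappa$.* Fix $\gamma>0$ with $\kappa+3\gamma<R$, and let $h(X)=\mathbb E_0[\min(L,1)\mid X]$. We have $\min(L,1)L^{-u}\ge e^{-|\log L|}$, so a change of measure gives

$$h(X)\ge e^{\Psi(X)-\gamma d}\;Q_u^{\otimes d}\big(|\log L|\le\gamma d\ \big|\ X\big).$$

Since $\psi'(u)=0$, the last factor tends to one in probability. Hence $h(X)\ge e^{-d(\kappa+3\gamma)}$ with probability tending to one.

Under $\mathbb P_0$ and given $X$, the average $K^{-1}\sum_l\min(L(X_l,X),1)$ has mean $h(X)$ and variance at most $h(X)/K$. This average is at most $\bar Z$. By Chebyshev's inequality,

$$\bar Z\ge\tau:=\tfrac12e^{-d(\kappa+3\gamma)}$$

with probability tending to one. Now (3) gives $\beta_K(\alpha)\ge(1-\alpha-o(1))\tau$. Apply Theorem 2(a) and let $\gamma\downarrow0$.

*Case $R>\mathsf I_1$.* Let $\lambda=e^{d(R+\mathsf I_1)/2}$ and

$$Z'=\frac1K\sum_lL(X_l,X)\mathbf 1\{L(X_l,X)\le\lambda\}\le\bar Z.$$

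Then $\mathbb E_0Z'=\mathbb P(L(X_Y,X)\le\lambda)\to1$. Conditioning on $X$ gives $\mathbb E_0(Z')^2\le1+\lambda/K\to1$. So $Z'\to1$ in probability under $\mathbb P_0$. By (3) with $\tau=1$, we have $\beta_K(\alpha)\ge1-\alpha-o(1)$, and Theorem 2(a) completes the proof. ∎
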